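# Hamiltonian Monte Carlo on Rough Energy Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plecháč and Simpson conjectured that Hamiltonian Monte Carlo (HMC) degrades when a smooth energy landscape is perturbed by bounded oscillations of wavelength $\epsilon$. We prove this in every dimension, under a nondegeneracy condition on the oscillations. The cost grows at least like a power of $1/\epsilon$ for every step size and every rule for choosing the trajectory length, including the No-U-Turn rule. We then show that the loss can far exceed the factor $\epsilon^{-1}$ suggested by stiffness. On a typical disordered landscape of amplitude $\epsilon^a$ in a periodic box of large fixed dimension, optimally tuned HMC costs $\epsilon^{-2+2a}$ gradient evaluations, up to an arbitrarily small error in the exponent. The Metropolis Adjusted Langevin Algorithm already attains this. The worst case exponent of HMC therefore tends to two as the dimension grows, and even exact integration does not restore robustness.

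**Keywords.** Markov chain Monte Carlo, Hamiltonian Monte Carlo, rough energy landscapes, spectral gap, random potentials.

## 1. Introduction

This paper concerns the cost of sampling $\mu(dx)\propto e^{-V(x)}dx$ in a fixed dimension $n$ when $V$ has structure on a small scale $\epsilon$. The prototype is

$$V_\epsilon(x)=V_0(x)+V_1(x,x/\epsilon),\tag{1.1}$$

with $V_0$ confining and $V_1$ bounded. Plecháč and Simpson [1] proved that Random Walk Metropolis (RWM) keeps a spectral gap of order one as $\epsilon\to0$. They also proved that the gap of the Metropolis Adjusted Langevin Algorithm (MALA) closes for a range of step sizes. In [1, Section 5] they conjectured that HMC suffers as well, because the large gradient limits the step size $\delta$ of the Verlet integrator.

That reasoning suggests $\delta\lesssim\epsilon$, and hence $\epsilon^{-1}$ gradient evaluations per effective sample. It leaves two questions open. First, nothing forces $\delta\lesssim\epsilon$. The Metropolis test sees only the endpoint of a trajectory, so an unstable integrator might produce long jumps often enough to be useful. Second, it is not clear that an accurately integrated trajectory travels far. We address both questions.

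### 1.1. Review of earlier results

Livingstone and Zanella [2] bound the gap of HMC when one coordinate of the target is compressed while the tuning stays fixed. Lee, Shen and Tian [3] prove lower bounds on log-concave targets that are chosen in response to the tuning. Mangoubi, Pillai and Smith [4] compare HMC with RWM on highly multimodal targets. Vogrinc and Kendall [5] find anomalous scalings of RWM and MALA for rough product targets as $n\to\infty$. In the positive direction, randomized HMC is known to accelerate in convex settings [6, 7], and [7] also gives an obstruction in the absence of Hessian regularity. In our setting the barriers stay bounded, and the sampler is tuned after the landscape is given.

Exact motion in a weak random potential was studied by Kesten and Papanicolaou [8]. Komorowski and Ryzhik [9] proved spatial diffusion slightly beyond the kinetic time scale. Lutsko and Tóth [10] reached longer times for the Lorentz gas by coupling to a Markov process, and announced an analogue for weak potentials; see also [11]. Section 3 uses this coupling idea. The additional difficulty here is that the dynamics is discretized with an arbitrary step, does not conserve energy, and must be controlled for all step sizes in a single landscape.

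We borrow three other ideas. Lemma 2.3 is a variation estimate in the style of Lasota and Yorke [12], and is related to finite time mixing for the standard map [13]. Our decorrelation estimate adapts the freely rotating chain of polymer physics [14]. Running several independent orbits in one environment to obtain a quenched statement is in the spirit of [15].

### 1.2. Samplers and measures of performance

Let $H(x,p)=V(x)+|p|^2/2$ and $\pi\propto e^{-H}$. Write $(x_k,p_k)$, $k\in\mathbb Z$, for the velocity Verlet orbit of $(x,p)$ with step $\delta$.

An **orbit sampler** draws $p\sim N(0,I)$, selects an integer $K$, and moves from $x$ to $x_K$. The selection rule may be random and may depend on $V$, $x$ and $p$ in any measurable way. We require only that

$$(x,p)\sim\pi\quad\Longrightarrow\quad (x_K,|p_K|)\text{ has the law of }(x,|p|).\tag{1.2}$$

Metropolized HMC with $L$ steps has $K\in\{0,L\}$, and MALA is the case $L=1$. Randomized lengths, multinomial selection and the No-U-Turn Sampler [16] are also included. An **exact sampler** is defined in the same way, with the Hamiltonian flow run for a selected time $T$.

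With expectations taken in stationarity, set

$$\operatorname{Gap}=\inf_f\frac{\mathbb E|f(x_K)-f(x)|^2}{2\operatorname{Var}_\mu f},\qquad \operatorname{MSD}=\mathbb E|x_K-x|^2 .$$

These are the global and local measures of performance used in [1]. For a reversible sampler the first is the spectral gap. We also set

$$\operatorname{Work}=1+\mathbb E|K|,\qquad \operatorname{Cost}=\operatorname{Work}/\operatorname{Gap}.$$

Discarded parts of a trajectory are not charged, which only strengthens our lower bounds.

### 1.3. Results on the cost of HMC under roughness

1. For nondegenerate landscapes of type (1.1), every orbit sampler has $\operatorname{Cost}\ge\epsilon^{-c}$ for some $c>0$ (Theorem 2.2). This proves the conjecture of [1] for HMC.
2. On the rough harmonic potential of [1], consider samplers that abandon a trajectory after a large energy error. The optimal exponent of $\operatorname{Work}/\operatorname{MSD}$ lies between $n/(n+4)$ and $1$ (Proposition 2.4), as stiffness predicts.
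3. On disordered landscapes the prediction fails. In large fixed dimension, no orbit sampler improves on MALA by more than an arbitrarily small power of $\epsilon$ (Theorem 3.1).
4. The worst case exponent over landscapes of wavelength $\epsilon$ tends to $2$ as $n\to\infty$, even with randomized or adaptive step sizes (Corollary 3.2).

Section 2 treats (1.1), Section 3 treats disordered landscapes, and Section 4 lists what remains open. Throughout, $\epsilon$ is small. The constants $c,C$ may depend on $n$ and on the fixed data of the model, but not on $\epsilon$, $\delta$ or the sampler.

## 2. Bounds on performance for two-scale landscapes

Put $u=x/\epsilon$, $s=\delta/\epsilon$ and $U(u)=V(\epsilon u)$. With $q_0=p-\frac s2\nabla U(u_0)$, the Verlet orbit is

$$u_{k+1}=u_k+sq_k,\qquad q_k=q_{k-1}-s\nabla U(u_k),\qquad p_k=q_{k-1}-\tfrac s2\nabla U(u_k).\tag{2.1}$$

Negative times correspond to replacing $p$ by $-p$, so it suffices to estimate orbits for $k\ge0$.

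We quote one standard fact. It is backward error analysis with the modified Hamiltonian truncated at a fixed order [17, Sections IX.3 and IX.8].

**Lemma 2.1.** *Let $U$ have bounded derivatives of all orders, and fix $r,B\ge1$. There are $s_0$ and $C$, depending only on $n,r,B$ and finitely many of these bounds, with the following property. If $s\le s_0$ and $|p_j|\le B$ for $j<k$, then the energy changes by at most $C(s^2+ks^{r+1})$ in $k$ steps.*

### 2.1. A bound for every tuning

Let $\sigma_{\min}$ denote the smallest singular value.

**Theorem 2.2.** *Assume that*

1. *$V_0\in C^3(\mathbb R^n)$ has bounded second and third derivatives, and $V_0(x)\ge c|x|-C$;*
2. *$V_1\in C^3(\mathbb R^n\times\mathbb R^n)$ is bounded, together with its derivatives up to order three;*
3. *there is $\theta\in(0,1]$ such that, for all $x$, all unit cubes $Q$ and all $t>0$,*
$$\operatorname{Leb}\{y\in Q:\sigma_{\min}(\nabla_y^2V_1(x,y))\le t\}\le Ct^\theta .$$

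*Then every orbit sampler for (1.1), with any step size, satisfies*
$$c\operatorname{Gap}\le\operatorname{MSD}\le \epsilon^{\theta/15}\operatorname{Work}.$$

Two remarks precede the proof.

(i) Assumption 3 holds with $\theta=1$ for the sums of cosines studied in [1]. By the sublevel set estimate for analytic functions, it holds for every analytic periodic $V_1(y)$ whose Hessian determinant is not identically zero. The theorem requires neither separability nor periodicity.

(ii) Per gradient evaluation, HMC therefore fails both the local and the global robustness criteria of [1], even at its optimal parameters.

The main step shows that an unstable orbit is unlikely to return soon to moderate momentum.

**Lemma 2.3.** *There is $t_0>0$ such that, for $\epsilon\le t\le t_0$, $s\ge t^{-3}$, $L,R\ge1$ and every starting point,*
$$\mathbb P(|p_k|\le R\text{ for some }1\le k\le L)\le CLRt^\theta .$$

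*Proof.* The second and third derivatives of $U$ are bounded uniformly in $\epsilon$. Choose $\chi:\mathbb R^n\to[0,1]$ with Lipschitz constant $C/t$, equal to $0$ where $\sigma_{\min}(\nabla^2U)\le t$ and to $1$ where $\sigma_{\min}(\nabla^2U)\ge2t$. On a unit cube $Q$ with corner $u_Q$ we have $\nabla^2U(u)=\nabla_y^2V_1(\epsilon u_Q,u)+O(\epsilon)$. Hence

$$\operatorname{Leb}(Q\cap\{\chi<1\})\le Ct^\theta.\tag{2.2}$$

Regard the orbit as a function of $p$, let $\gamma$ be the Gaussian density, and put $w_k=\prod_{j=1}^{k-1}\chi(u_j)$.

*Expansion.* Suppose that $\sigma_{\min}(\nabla^2U(u_j))\ge t$ for $1\le j<k$. We claim that $J_k=\partial u_k/\partial p$ is invertible and that $N_k=D_ku_{k-1}$ satisfies $\|N_k\|,\|D_kN_k\|\le1$. Here $D_k$ is differentiation in the local coordinate $u_k$. The claim holds for $k=1$, where $J_1=sI$ and $N_1=0$.

Both $u_{k+1}$ and $sp_k$ have the form

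$$y=\alpha u_k-u_{k-1}-\tfrac\alpha2s^2\nabla U(u_k),$$

with $\alpha=2$ and $\alpha=1$ respectively. If also $\sigma_{\min}(\nabla^2U(u_k))\ge t$, then $D_ky=\alpha I-N_k-\frac\alpha2s^2\nabla^2U(u_k)$ has an inverse $N$, and

$$\|N\|\le\nu:=\frac4{s^2t},\qquad \|D_kN\|\le C\nu^2s^2,\qquad \big|D_k\log|\det N|\big|\le C\nu s^2\le \frac Ct .$$

Differentiating in $y$ instead of $u_k$ gains a factor $\nu$. Thus $\|D_yN\|\le C\nu^3s^2\le1$, which completes the induction.

*Variation.* On $\{w_k>0\}$ define

$$\rho_k=\frac{w_k\gamma}{|\det J_k|},\qquad I_k=\int|D_k\rho_k|\,|\det J_k|\,dp .$$

Define $\rho_y$ and $I_y$ in the same way, using the coordinate $y$ and the weight $w_{k+1}$. Since $\rho_y=\rho_k\,\chi(u_k)\,|\det N|$, the bounds above give $I_y\le\nu(I_k+C/t)$. Also $I_1\le C/s$. By induction,

$$I_k\le t,\qquad I_y\le C/(st)^2.\tag{2.3}$$

The vector field $X=w_k\gamma J_k^{-1}e_i$, extended by zero, is locally Lipschitz and integrable. By the Piola identity, its divergence is $|\det J_k|$ times the $i$th component of $D_k\rho_k$. Integration by parts gives, for $\psi\in C_b^1$,

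$$|\mathbb E[w_k\,\partial_i\psi(u_k)]|=\Big|\int X\cdot\nabla_p(\psi\circ u_k)\,dp\Big|\le I_k\|\psi\|_\infty .$$

So the law of $u_k$, weighted by $w_k$, has a density $\varrho_k$ whose gradient has total variation at most $CI_k$. The same holds for $y$, with $w_{k+1}$ and $I_y$.

*Conclusion.* Compare $\varrho_k$ with its average on each unit cube, using the $L^1$ Poincaré inequality. By (2.2) and (2.3),

$$\mathbb E[w_k-w_{k+1}]=\int\varrho_k(1-\chi)\le Ct^\theta+CI_k\le Ct^\theta .$$

For $y=sp_k$, the weighted law of the first coordinate of $y$ has density at most $CI_y$. Therefore

$$\mathbb E[w_{k+1};|p_k|\le R]\le CsR/(st)^2\le CRt .$$

The indicator of the event in the lemma is at most $1-w_{L+1}+\sum_{k\le L}w_{k+1}1_{|p_k|\le R}$. Taking expectations finishes the proof. ∎

**Proof of Theorem 2.2.** Testing with the coordinate functions gives $c\operatorname{Gap}\le\operatorname{MSD}$. Let $R=\log^2(1/\epsilon)$, and let $E_0$ be the event that $|x|,|p|,|x_K|,|p_K|$ are all at most $R$. By (1.2) and the exponential tails of $\pi$, the complement of $E_0$ contributes $O(\epsilon)$ to the MSD.

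Suppose first that $s\le\epsilon^{-3/7}$, and put $h=\sqrt\epsilon\,s|K|$. Since $|\nabla V_\epsilon(z)|\le C(\epsilon^{-1}+|z|)$, on $E_0$ the quantity $D=\max_{|k|\le|K|}|x_k-x|$ satisfies

$$D\le\sqrt\epsilon\,hR+C\epsilon h^2(\epsilon^{-1}+R+D).$$

If $h\le1$, this gives $D\le Ch$. If $h>1$, we use $|x_K-x|\le2R$. In both cases $|x_K-x|^2\le CR^2h\le CR^2\epsilon^{1/14}|K|$.

Suppose next that $s>\epsilon^{-3/7}$. Apply Lemma 2.3 with $t=\epsilon^{1/7}$ and $L=\lceil t^{-\theta/2}\rceil$ to get

$$\mathbb P(K\ne0,\ E_0)\le \mathbb E|K|/L+CLRt^\theta\le CR\,\epsilon^{\theta/14}\operatorname{Work}.$$

For every $s$, therefore, $\operatorname{MSD}\le CR^3\epsilon^{\theta/14}\operatorname{Work}$. ∎

### 2.2. Scaling for the rough harmonic potential

Implementations often abandon a trajectory once its energy error passes a threshold [16]. Fix $\Delta>0$. Call an orbit sampler **guarded** if $|H(x_j,p_j)-H(x,p)|\le\Delta$ for all $j$ between $0$ and $K$.

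**Proposition 2.4.** *Let $V_\epsilon=\sum_i\big(x_i^2/2+A\cos(x_i/\epsilon)\big)$ with $A\neq0$, and let $\eta>0$. Every guarded sampler has $\operatorname{MSD}\le\epsilon^{n/(n+4)-\eta}\operatorname{Work}$. Some guarded sampler has $\operatorname{MSD}\ge c\,\epsilon^{1+\eta}\operatorname{Work}$.*

*Proof.* Keep $R$ and $E_0$ as above, and put $s_1=\epsilon^{-2/(n+4)}$. On $E_0$ the guard gives $|x_j|,|p_j|\le CR$ along the trajectory, so each step has length at most $C\epsilon s(R+s)$. If $s\le s_1$, then $|x_K-x|^2\le 2R|x_K-x|\le CR^2\epsilon s_1^2|K|$.

If $s>s_1$ and $K>0$, use $\nabla U(u_0)+\nabla U(u_1)=2(p-p_1)/s$. This forces $|\sin u_{0,i}+\sin u_{1,i}|\le CR/s_1$ for each $i$. Given $x$, the coordinates of $u_1$ are independent Gaussians of variance $s^2\ge1$. The event therefore has probability at most $(CR/s_1)^{n/2}$. Since $\epsilon s_1^2=s_1^{-n/2}=\epsilon^{n/(n+4)}$, the first claim follows.

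For the second claim, fix a large $B$ and take Metropolized HMC with $\delta=\epsilon^{1+\eta}$ and $L=\lceil1/(4B\delta)\rceil$. Reject in addition when the oscillation of $H$ along the trajectory exceeds $\Delta$. This test is symmetric under time reversal, so (1.2) holds.

Suppose $|x_i|\le1$ and $B\le p_i\le2B$ for all $i$. Apply Lemma 2.1 to each coordinate, with $r\ge2/\eta$ and the potential cut off outside $|x_i|\le3$. Each coordinate conserves its energy up to $o(1)$. Its momentum thus stays in $[B/2,3B]$ and its position in $[-2,2]$. The move has length at least $c$ and is accepted with probability $1-o(1)$, so $\operatorname{MSD}\ge c$. ∎

## 3. Bounds on performance for disordered landscapes

We now work in the periodic box $\mathbb R^n/\mathbb Z^n$, with $V_0=0$ and with step sizes up to the size of the box. Let $\phi$ be a smooth radial function that vanishes outside the unit ball and has negative radial derivative on $(0,1)$. Let $\omega$ be a Poisson process of unit intensity on $\mathbb T=\mathbb R^n/\epsilon^{-1}\mathbb Z^n$. The landscape is

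$$V_\epsilon(x)=\epsilon^aW(x/\epsilon),\qquad W(u)=\sum_{\xi\in\omega}\phi(u-\xi).\tag{3.1}$$

**Theorem 3.1.** *Let $a,\eta\in(0,1)$ and $n\ge10^4/\min(a,\eta)$. With probability tending to one as $\epsilon\to0$, the landscape (3.1) has the following properties.*

1. *Every orbit sampler with $\delta\le1$ satisfies*
$$\operatorname{Gap}\le\epsilon^{2-2a-\eta}\big(1+\min(1,\delta/\epsilon)\,\mathbb E|K|\big).$$
*In particular, $\operatorname{Cost}\ge\epsilon^{-2+2a+\eta}$.*
2. *Every exact sampler satisfies $\operatorname{Gap}\le\epsilon^{2-2a-\eta}(1+\mathbb E|T|/\epsilon)$.*
3. *MALA with a suitable step size has $\operatorname{Cost}\le C\epsilon^{-2+2a}\log^2(1/\epsilon)$.*

For the worst case statement we allow more samplers. A **variable step sampler** draws a list of at most $1/\epsilon$ step sizes in $(0,1]$, independently of $(x,p)$. It then selects $\delta$ from the list, together with $K$, by any rule satisfying (1.2). Let $\mathcal R_\epsilon$ be the set of smooth potentials on the box with $\|\nabla^jV\|_\infty\le\epsilon^{-j}$ for $0\le j\le3$.

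**Corollary 3.2.** *For every $\eta\in(0,1)$, every sufficiently large $n$ and all small $\epsilon$,*
$$\epsilon^{-2+\eta}\le\sup_{V\in\mathcal R_\epsilon}\inf\operatorname{Cost}\le C\epsilon^{-2},$$
*where the infimum is over variable step samplers. MALA attains the upper bound.*

Three remarks help to interpret these results.

(i) The potential (3.1) tends to zero uniformly. The target is nearly uniform, and RWM has a gap of order one.

(ii) If $2a+\eta<1$, the gap closes even for the exact flow run for a bounded mean time. The cause is scattering: the particle forgets its direction after a distance of about $\epsilon^{1-2a}$.

(iii) The sampler may be designed with full knowledge of $\omega$.

### 3.1. The Langevin benchmark

**Lemma 3.3.** *If $|V|\le1$, $\delta\le1$ and $\delta|\nabla V|\le C$ on the box, then MALA has $\operatorname{Gap}\ge c\delta^2$.*

*Proof.* For a displacement $|z|\le\delta$, both $p$ and $p_1$ are bounded. Such a move is therefore proposed and accepted with density at least $c\delta^{-n}$. The measure $\mu$ is comparable to Lebesgue measure. The claim follows from Parseval's identity, since the average of $1-\cos(2\pi k\cdot z)$ over $|z|\le\delta$ is at least $c\delta^2$ for $k\in\mathbb Z^n\setminus\{0\}$. ∎

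### 3.2. An estimate on orbits

Set

$$\lambda=\epsilon^a,\qquad \ell=\log(1/\epsilon),\qquad R=\epsilon^{-\min(a,\eta)/100}.$$

Then $U=\lambda W$, and

$$\lambda\le R^{-100},\qquad (C/R)^{n-2}\le\epsilon^{90}.\tag{3.2}$$

Let $\Omega_0$ be the event that every unit ball contains at most $\ell$ points of $\omega$. By the Poisson tail bound, its probability tends to one. On $\Omega_0$ we have $\|\nabla^jU\|_\infty\le C_j\lambda\ell$ for every $j$.

Orbits are lifted to $\mathbb R^n$. Let $\mathbb P_0$ be the law under which $u_0$ is uniform on $\mathbb T$ and $p\sim N(0,I)$. For $0<s\le1/\epsilon$ put

$$s_-=\min(s,1),\qquad L=\lfloor\epsilon^{-2}/s_-\rfloor,\qquad b_k=R^{11}\lambda^{-1}(1+ks_-)^{1/2}.$$

Let $S\subset\mathbb T$ be the set of locations having a point of $\omega$ at a distance in $[1/4,3/4]$. Define the escape event

$$\mathcal E_s=\begin{cases}\{|p_k|\le R\text{ and }|u_k-u_0|\ge b_k\text{ for some }1\le k\le L\},& s<R^2/\lambda,\\ \{u_0\in S\text{ and }|p_k|\le R\text{ for some }1\le k\le L\},& s\ge R^2/\lambda.\end{cases}$$

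Define $\mathcal E'_s$ in the same way, with the stricter conditions $|p_k|\le R/2$ and $|u_k-u_0|\ge2b_k$.

**Proposition 3.4.** *With probability tending to one, $\mathbb P_0(\mathcal E_s')\le\epsilon^{10}$ for all $0<s\le1/\epsilon$ simultaneously.*

We first prove a version averaged over the landscape. Let $B_k$ be the open unit ball about $u_k$, and let $\omega_k=\omega\cap B_k$. The **duration** of a stretch of times $[j,k]$ is $s(k-j)$.

Put $m=\lceil1/(Rs)\rceil$ and call the multiples of $m$ **grid times**. At most $\epsilon^{-3}$ of them lie in $[0,L]$. Note that $m>1$ only if $s<1/R$, and then $ms\le2/R$.

For $s<R$, call a time $k$ **regular** if $\#\omega_k\le\ell$, $|q_k|\ge1/R$, and, in case $m>1$, also $|q_k|\le3\ell$. Let $\mathrm{Reg}_s$ be the event that all times in $[0,L]$ are regular. For $s\ge R$, let it be the whole space.

Write $\bar k$ for the last grid time not exceeding $k$. If all times before $k$ are regular, then $|u_k-u_{\bar k}|\le1$. On $\mathrm{Reg}_s$, the set $\bigcup_{k\le L}B_k$ is therefore covered by $\epsilon^{-3}$ balls of radius $2$.

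**Lemma 3.5.** *Let $F\subset\mathbb T$ be covered by $\epsilon^{-9}$ balls of radius $2$. Suppose that $\omega$ is fixed on $F$ and Poisson off $F$. Then, over $\omega$ and $\mathbb P_0$ jointly, $\mathcal E_s\cap\mathrm{Reg}_s$ has probability at most $\epsilon^{20}$.*

The proof occupies the next two subsections and uses two elementary facts.

- The uniform measure on a $d$-dimensional sphere of radius $r$ gives mass at most $(C\rho/r)^d$ to any ball of radius $\rho$.
- If $Z$ is isotropic, then $\mathbb E|q+Z|^{2-n}\le|q|^{2-n}$, because $|q|^{2-n}$ is superharmonic.

### 3.3. Steps that skip over the roughness

**Proof of Lemma 3.5 for $s\ge R$.** Consider the process that follows (2.1), but draws a new Poisson configuration in $B_k$ at every step. Its kicks are i.i.d., isotropic and independent of $(u_0,p)$. It can be coupled to agree with the true orbit until some $B_k$ meets $F$ or an earlier ball on $\mathbb T$.

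In this process $u_k$ is uniform on $\mathbb T$. Moreover, $u_k-u_j$ is $s(k-j)p$ plus a variable independent of $p$. The coupling therefore fails with probability at most

$$C(L+1)\epsilon^{n-9}+CL^2(s^{-1}+\epsilon)^n\le\epsilon^{80}.$$

It remains to bound the probability of $\mathcal E_s$ for i.i.d. kicks.

Let $s\ge R^2/\lambda$. If $u_0\in S$, pick the nearest point of $\omega_0$ whose distance from $u_0$ lies in $[1/4,3/4]$. Given its distance and everything else, its direction is uniform. Hence $p_k$ is uniform on a sphere of radius at least $cs\lambda\ge cR^2$. The event $|p_k|\le R$ then has probability at most $(C/R)^{n-1}$, and we sum over $k$.

Let $R\le s<R^2/\lambda$, and let $j$ be the first time with $|q_j|>R^2$. By superharmonicity and Markov's inequality,

$$\mathbb P(k>j,\ |p_k|\le R)\le R^{2-n}\quad\text{for each }k.$$

By the central limit theorem, a block of $\lceil R^5/(s\lambda)^2\rceil\ge R$ kicks has a sum longer than $2R^2$ with probability at least $1/2$. Thus $j\le L_0:=R^6/(s\lambda)^2$, except with probability $e^{-cR}$. Finally, for $k\le j\le L_0$,

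$$|u_k-u_0|\le sR^2k\le sR^2\sqrt{kL_0}=R^5\lambda^{-1}\sqrt k<b_k .$$

Together with (3.2), these bounds prove the claim. ∎

### 3.4. Small and moderate steps

Let $s<R$. We use a **forgetful process** in $\mathbb R^n$ with state $(u_k,q_k,\omega_k)$. It follows (2.1), with the force computed from $\omega_k$. To form $\omega_{k+1}$, it keeps $\omega_k\cap B_{k+1}$ and adds an independent Poisson configuration in $B_{k+1}\setminus B_k$. This Markov chain commutes with Euclidean isometries.

A grid time $\tau$ with $\omega_\tau=\emptyset$ is a **renewal**. Its **axis** is the line through $u_\tau$ in the direction $q_\tau$. Given the past at a renewal, the law of the future is invariant under all orthogonal maps that fix the axis pointwise.

If $\#\omega_i\le\ell$, then

$$|q_i-q_{i-1}|\le\lambda Rs.\tag{3.3}$$

For any $y\in\mathbb R^n$, the function $g(i)=|u_i-y|^2$ then satisfies

$$\begin{aligned}g(i+1)-2g(i)+g(i-1)&=s^2(|q_i|^2+|q_{i-1}|^2)+2s(u_i-y)\cdot(q_i-q_{i-1})\\&\ge s^2\big(|q_i|^2-2\lambda R|u_i-y|\big).\end{aligned}\tag{3.4}$$

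Consecutive renewals $\tau<\tau'$ form a **deflecting pair** if the component of $q_{\tau'}$ orthogonal to $q_\tau$ has length at least $c_0\lambda/R$.

**Lemma 3.6.** *For a suitable $c_0>0$, the following holds outside an event of probability $e^{-cR}$. Every stretch of regular times in $[0,L]$ of duration at least $R^2$ contains a deflecting pair.*

The proof is in Appendix A. We discard this exceptional event below.

**Proof of Lemma 3.5 for $s<R$.**

*Step 1: coupling.* The true orbit and the forgetful process can be coupled until the first $k$ at which $B_k\setminus B_{k-1}$, projected to $\mathbb T$, meets $F$ or an earlier ball $B_j$. Here $B_{-1}=\emptyset$. It suffices to consider failures at times $k\le L$ that are preceded only by regular times. They occur in three ways.

(a) *The ball meets $F$.* Then $u_{\bar k}$ is within distance $4$ of one of $\epsilon^{-9}$ centers. At each grid time the position is uniform on $\mathbb T$, so this has probability at most $C\epsilon^{n-12}$.

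(b) *The path winds around the torus.* Then $u_{\bar k}-u_{\bar j}$ is within distance $4$ of a nonzero point of $\epsilon^{-1}\mathbb Z^n$. For fixed grid times this vector is isotropic. A sphere of radius $r\ge1/(2\epsilon)$ comes within distance $4$ of at most $C(\epsilon r)^{n-1}$ lattice points. Each of them accounts for a fraction at most $Cr^{1-n}$ of the sphere. Summing over pairs of grid times gives $C\epsilon^{n-7}$.

(c) *The path makes a loop in $\mathbb R^n$.* Then there is $y\in(B_j\cap B_k)\setminus B_{k-1}$. The maximum of $g$ over $[j,k]$ is attained at an interior time $i$. Put $d=|u_i-y|$. By (3.4) and (3.2),

$$d\ge\frac{|q_i|^2}{2\lambda R}\ge R^{90}|q_i|\ge R^{89}.$$

Maximality also gives $(u_i-y)\cdot q_i\le0\le(u_i-y)\cdot q_{i-1}$. By (3.3), it follows that $|(u_i-y)\cdot q_i|=o(d|q_i|)$.

During a duration $2R^2$ before $i$, the velocity changes by $o(|q_i|)$ and the position by $o(d)$. This stretch therefore lies after $j$, and by Lemma 3.6 it contains a renewal $\tau$. The axis at $\tau$ is at distance at least $d/2$ from $y$, hence at least $R$ from $u_{\bar j}$. On the other hand, $|u_{\bar k}-u_{\bar j}|\le4$.

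For fixed grid times $\bar j\le\tau\le\bar k$, axial symmetry bounds the probability of these two events together by $(C/R)^{n-2}$. There are at most $\epsilon^{-9}$ triples.

Altogether the coupling fails with probability at most $\epsilon^{80}$. From now on we work with the forgetful process.

*Step 2: fast particles do not slow down.* Let $j$ be the first time with $|q_j|>R^3$. On $\mathrm{Reg}_s$ we can have $j\le L$ only if $m=1$, that is, $s\ge1/R$. As long as the speed is at least $R^2$, consecutive balls are then disjoint, and the kicks are independent and isotropic.

So $|q_i|^{2-n}$, started at $j$ and stopped when the speed falls below $R^2$, is a supermartingale. The speed ever falls below $R^2$ with probability at most $R^{2-n}$. At a regular time, $|p_k|\le R$ implies $|q_k|<R^2$. Hence we need only consider times $k\le j$.

*Step 3: the remaining particles diffuse.* Fix a grid time $k$. Let $G_k$ be the event that the following both hold:

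- all times before $k$ are regular, with speed at most $R^3$;
- every stretch of duration at least $R^2$ before $k$ contains a deflecting pair.

Take one realization of the process. At each renewal before $k$, in increasing order, transform the subsequent path by an independent Haar distributed orthogonal map fixing the current axis. Each such twist preserves the law of the process. It also preserves the speeds, the renewal times, the angles between the velocities at consecutive renewals, and the event $G_k$.

Condition on an original realization in $G_k$. Let $\mathcal H_i$ be generated by the twists at times before $i$. Averaging over one twist projects a vector onto the corresponding axis. For $i\le l<k$, average over the twists in $[i,l]$ from last to first. This gives

$$|\mathbb E[q_l\mid\mathcal H_i]|\le|q_l|\prod|\cos\vartheta|,$$

where $\vartheta$ runs over the angles between consecutive renewal velocities in $[i,l]$.

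A deflecting pair has $\sin\vartheta\ge c_0\lambda R^{-4}$, and $[i,l]$ contains at least $s(l-i)/(2R^2)-1$ such pairs. With $\Lambda=\lambda^{-2}R^{11}$, we obtain

$$|\mathbb E[q_l\mid\mathcal H_i]|\le2R^3e^{-s(l-i)/\Lambda},\qquad |\mathbb E[u_k\mid\mathcal H_i]-u_i|\le4R^3\Lambda .$$

Sample the martingale $\mathbb E[u_k\mid\mathcal H_i]$ every $\lceil\Lambda/s\rceil$ steps. It starts within $4R^3\Lambda$ of $u_0$, and its increments are at most $10R^3\Lambda$. If $sk\ge\Lambda$, there are at most $2sk/\Lambda$ increments. Azuma's inequality in each coordinate then shows that, except with probability $Ce^{-cR^2}$,

$$|u_k-u_0|\le R^4\sqrt{\Lambda sk}\le R^{10}\lambda^{-1}\sqrt{ks_-}.$$

If $sk<\Lambda$, the same bound follows from $|u_k-u_0|\le R^3sk$.

Take a union over the grid times, and use $|u_k-u_{\bar k}|\le1$ at the other times. On $\mathrm{Reg}_s$, outside the exceptional events, this gives $|u_k-u_0|<b_k$ for all $k\le\min(j,L)$. ∎

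### 3.5. One landscape and all step sizes

**Proof of Proposition 3.4.**

*Regularity.* Let $\omega\in\Omega_0$ and $s<R$. The map $(u_0,p)\mapsto(u_k,q_k)$ is a volume preserving bijection of $\mathbb T\times\mathbb R^n$. Hence $\mathbb P_0(|q_k|\le2/R)\le(C/R)^n$. A union over grid times and (3.3) give the required lower bound on the speed.

If $m>1$ and $|p|\le\ell$, apply Lemma 2.1 with momentum $p/\ell$, potential $U/\ell^2$ and step $s\ell$. For a large fixed $r$,

$$L(s\ell)^{r+1}\le\epsilon^{-2}\ell(\ell/R)^r\to0.$$

By induction, $|q_k|\le3\ell$ for $k\le L$. Therefore $\mathbb P_0(\mathrm{Reg}_s^c)\le\epsilon^{20}$ on $\Omega_0$, for every $s$.

*Concentration.* Fix $s$, and put $Q_s(\omega)=\mathbb P_0(\mathcal E_s\cap\mathrm{Reg}_s)$ and $M=\lceil\epsilon^{-5}\rceil$. Then $\mathbb EQ_s^M$ is the probability that $M$ independent initial conditions in the same landscape all lie in $\mathcal E_s\cap\mathrm{Reg}_s$.

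Run these orbits one after another, revealing $\omega$ only in their balls $B_k$. If the earlier orbits lie in $\mathrm{Reg}_s$, the revealed set is covered by $\epsilon^{-9}$ balls of radius $2$. Off that set, $\omega$ is still Poisson. Lemma 3.5 thus gives $\mathbb EQ_s^M\le\epsilon^{20M}$, and so

$$\mathbb P(Q_s>e\,\epsilon^{20})\le e^{-M}.\tag{3.5}$$

*A net of step sizes.* Let $s_*=\exp(-\epsilon^{-4})$. Form a net in $[s_*,1/\epsilon]$ from the multiples of $s_*^2$, the point $s_*$, and the point $R^2/\lambda$ if it is in range. The net has at most $\exp(3\epsilon^{-4})$ elements. By (3.5), with probability tending to one, $\Omega_0$ holds and $\mathbb P_0(\mathcal E_{s'})\le4\epsilon^{20}$ at every net point $s'$.

Let $|p|\le\ell$. On $\Omega_0$, all momenta up to time $L$ are at most $\epsilon^{-4}$. One Verlet step has Lipschitz constant at most $1+Cs$ for $s\le1$, and at most $Cs^3$ for $s\ge1$. Over $L$ steps, errors are therefore amplified by at most $\exp(C\epsilon^{-2}\ell)$.

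If $s\ge s_*$, let $s'$ be the largest net point not exceeding $s$. The two orbits then differ by at most $s_*\exp(\epsilon^{-3})=o(1)$ up to time $L$.

If $s<s_*$, let $s'=s_*$ and compare step $k$ with step $\lfloor ks/s_*\rfloor$. Both are within $s_*\exp(\epsilon^{-3})$ of the exact flow at time $ks$.

In either case $\mathcal E_s'\cap\{|p|\le\ell\}\subset\mathcal E_{s'}$, which proves the proposition. ∎

**Proof of Theorem 3.1.** The volume fraction of $S$ has a constant mean in $(0,1)$ and variance $O(\epsilon^n)$. We may thus assume that it is bounded away from $0$ and $1$, and that $\Omega_0$ and the conclusion of Proposition 3.4 hold. The measures $\pi$ and $\mathbb P_0$ are then comparable within a factor $2$. By (1.2), outside an event of probability $C\epsilon^{10}$,

$$|p_K|\le R/2\quad\text{and}\quad(u_0,\pm p)\notin\mathcal E_s'.\tag{3.6}$$

Let $s<R^2/\lambda$, and take $f(x)=\cos(2\pi\,x\cdot e_1)$. Under (3.6), either $|K|\le L$ and $|u_K-u_0|\le2b_{|K|}$, or $|K|>L$ and $\epsilon b_{|K|}\ge1$. In both cases $|f(x_K)-f(x)|\le C\epsilon b_{|K|}$. Hence

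$$\mathbb E|f(x_K)-f(x)|^2\le CR^{22}\epsilon^2\lambda^{-2}(1+s_-\mathbb E|K|).\tag{3.7}$$

Since $\operatorname{Var}_\mu f\ge c$ and $CR^{22}\le\epsilon^{-\eta}$, the first claim follows for these $s$.

Let $s\ge R^2/\lambda$, and take $f(x)=1_S(x/\epsilon)$. By stationarity,

$$\mathbb E|f(x_K)-f(x)|^2=2\,\mathbb P(u_0\in S,\ u_K\notin S).$$

Under (3.6), leaving $S$ requires $|K|>L$, which has probability at most $\epsilon^2\mathbb E|K|$. Thus $\operatorname{Gap}\le C\epsilon^2(1+\mathbb E|K|)$, and the first claim is proved.

For the exact flow in the rescaled variables, suppose that some $t<\epsilon^{-2}$ has

$$|p(t)|<R/2\quad\text{and}\quad|u(t)-u_0|>2R^{11}\lambda^{-1}(1+t)^{1/2}.$$

The initial condition then lies in $\mathcal E_s'$ for all small $s$. By Fatou's lemma, such initial conditions have $\mathbb P_0$-measure at most $\epsilon^{10}$. The proof of (3.7) now applies with $|T|/\epsilon$ in place of $s_-|K|$, which gives the second claim.

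The third claim is Lemma 3.3 with $\delta=\epsilon/(\lambda\ell)$. ∎

**Proof of Corollary 3.2.** The upper bound is Lemma 3.3 with $\delta=\epsilon$.

For the lower bound, use the parameters $a=\eta/4$ and $\eta/2$ in Theorem 3.1. Split $x=(x',x'')$ into two blocks, each of the dimension required there, and take

$$V(x)=\epsilon^aW(x'/\epsilon)+\epsilon^a\widetilde W(x''/\epsilon).$$

Here $\widetilde W$ is defined as in (3.1), but with intensity $\ell^2$. With probability tending to one, no unit ball of the second block contains more than $\ell^3$ points, and $V\in\mathcal R_\epsilon$. The Verlet map acts on the two blocks separately.

For $s\ge R^2/\lambda$, the proof of Proposition 3.4 used the intensity only to bound the derivatives of $U$. It therefore applies to the second block. There the complement of $S$ has mean volume fraction $e^{-c\ell^2}$, so this fraction is at most $\epsilon^{10}$ with probability tending to one.

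Fix a landscape with all these properties. For each step size, discard a set of initial conditions of measure $C\epsilon^{10}$, and suppose that $|p_K|\le R/2$ and $|K|\le L$. If $s<R^2/\lambda$, the first block moves by at most $2\epsilon b_{|K|}$. If $s\ge R^2/\lambda$, the second block forces $K=0$.

A union over the list of step sizes costs a factor $1/\epsilon$. So (3.7) holds, with $s_-$ replaced by $1$, for the single function $f=\cos(2\pi\,x'\cdot e_1)$. This gives the lower bound. ∎

## 4. Discussion

Roughness harms HMC in two ways. Large steps heat the particle, so that its endpoint is rejected. This is the stiffness anticipated in [1]. Small steps follow the true dynamics, and in a disordered landscape that dynamics is itself diffusive. A more accurate integrator cannot remove the second effect. This supports the proposal of [1] to generate moves from a smoothed potential and to use the rough one only in the acceptance test.

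Several questions remain open.

- The exponent $\theta/15$ in Theorem 2.2 is not sharp. We expect the exponent for the rough harmonic potential in high dimension to be $1$ even without a guard. Proving this seems to require long time control of maps close to the standard map.
- Theorem 3.1 assumes a flat background, an amplitude tending to zero, and a large dimension. We have not tried to optimize the threshold on $n$. We expect a cost of $\epsilon^{-2+o(1)}$ at fixed amplitude in every dimension $n\ge3$, for isotropic disorder without flat regions.
- Samplers with partial momentum refreshment fall outside our definition.

## Appendix A. Details of the renewal estimate

We prove Lemma 3.6. It suffices to show the following: given the past at a regular grid time $k$, a deflecting pair occurs within duration $30R$ with probability at least $c$.

Indeed, divide time into slots that start at grid times and have durations between $30R$ and $31R$. A stretch of duration $R^2$ contains at least $R/40$ consecutive slots. The probability that these all start at regular times and all fail is at most $(1-c)^{R/40}$. There are at most $\epsilon^{-3}$ choices of the first slot.

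By (3.3), as long as no ball holds more than $\ell$ points, the position and velocity stay within $o(1/R)$ of free flight for a duration $30R$. For a velocity $q$ this close to $q_k$, let $j(q)$ be the least positive multiple of $m$ with $j(q)s|q|\ge3$. Then $j(q)s\le7R$, and either $j(q)=1$ or $j(q)s|q|\le6$. One step exposes a volume at most $C\min(1,s|q|)$. So $j(q)$ steps expose a bounded volume.

First require that the next $j(q_k)$ steps reveal no new point. This has probability at least $c$. The particle moves further than $2$, so $k'=k+j(q_k)$ is a renewal.

Now put $q=q_{k'}$, $j=j(q)$ and $z=u_{k'}+jsq$, and choose a unit vector $e\perp q$. Require that the next $2j$ steps reveal exactly one point $\xi$, and that $|\xi-z-e/2|\le1/10$.

Every such location lies outside $B_{k'}$ and is exposed by the free flight within $j$ steps. The probability of the requirement is therefore $\int e^{-v(\xi)}d\xi$, taken over this small ball. Here $v(\xi)\le C$ is the volume exposed along the resulting path. This probability is again at least $c$.

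On this event, $k'+2j$ is a renewal. Throughout $[k',k'+2j]$ we have $|u_i-\xi|\le CR|q|$, so $|u_i-\xi|^2$ is convex in $i$ by (3.4). The times with $\xi\in B_i$ thus form an interval $\mathcal I$. Let $\tau$ be the last grid time before $\mathcal I$, and $\tau'$ the first after it. They are consecutive renewals, and

$$q_\tau=q,\qquad q_{\tau'}-q=-s\lambda\sum_{i\in\mathcal I}\nabla\phi(u_i-\xi).$$

We have $(\xi-u_i)\cdot e\ge1/3$ throughout. Since $\phi$ is radially decreasing, every term satisfies $e\cdot\nabla\phi(u_i-\xi)\ge0$.

At least $\max\big(1,1/(10s|q|)\big)$ times have their free flight position within $1/10$ of $z$. At these times $1/4\le|u_i-\xi|\le3/4$, so $e\cdot\nabla\phi(u_i-\xi)\ge c$. Consequently

$$|e\cdot q_{\tau'}|\ge c\lambda\max(s,1/|q|)\ge c_0\lambda/R,$$

because either $s\ge1/R$ or $|q|\le4\ell$. Thus $(\tau,\tau')$ is a deflecting pair, and it occurs within duration $21R$. ∎
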